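# Pooling Shifted Batches for a Black-Box Learner: Tight Rates and the Role of Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a black-box meta-algorithm must lose when it trains a binary classifier on batches from different distributions. The base learner may be improper. All that is known about it is that its excess error on $N$ i.i.d. examples, from any distribution, is at most $\sqrt{d/N}$. Given $r$ batches of $n$ examples, the goal is to compete on their mean distribution. Let $\rho=d/(nr)\le 1$. We prove that the minimax excess error is
$$\Theta\big(\min\{\rho^{1/3},\ \rho^{1/2}r^{1/(2n+2)}\}\big),$$
provided that $d$ is at least a large constant times the logarithm of the window size and of the call budget. One call to the learner attains this rate, and no scheme of replaying, relabelling or ensembling within the budget improves it. The i.i.d. rate $\rho^{1/2}$ thus becomes a cube root for small batches, and it returns once $n$ is of order $\log r$. If the batch distributions are within total variation $\eta$ of each other, a *diluted bootstrap* attains $O(\rho^{1/2}+(\eta\rho)^{1/3})$, which is optimal when $d$ is large enough. This yields a replay-based version of the dynamic regret bound of Baby et al. (2025) without its learner-dependent residual term.

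## 1 Introduction

Consider a model that receives a batch of photographs each day, with each batch taken at a different site. One batch is too small to learn from, so the system pools many days and hands the result to a training procedure. That procedure was designed for i.i.d. data. A pooled window is not an i.i.d. sample, even from the average of its distributions.

Baby et al. (2025) study adaptation to such shifts with the training procedure treated as a black box, in the following protocol.

> **Framework 1 (batched online classification).** In round $t=1,\dots,T$:
> 1. The algorithm fixes a classifier $h_t$.
> 2. Nature draws $n$ i.i.d. examples from a distribution $\mathcal D_t$, independently of earlier rounds.
> 3. The algorithm predicts with $h_t$ and then receives the labels.

Their meta-algorithm AWE runs $O(\log T)$ instances of the base learner and combines them by validation. Its dynamic regret bound controls the validation error and leaves a residual term, the excess error of the best model in the pool. For piecewise stationary data, their coverage theorem supplies an instance trained on enough i.i.d. examples. For varying distributions, they propose passing to the mean distribution of each time bin.

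This step is harmless for validation, which only averages bounded variables. We determine what it costs for training. Write $\rho=d/(nr)$ for a window of $r$ batches and a base learner with i.i.d. rate $\sqrt{d/N}$. Our contributions are as follows.

- **A lower bound for all black-box reductions** (Theorem 1). For arbitrary shifts, the excess error on the mean distribution is $\Omega(\min\{\rho^{1/3},\rho^{1/2}r^{1/(2n+2)}\})$. This holds with unlimited memory and $Q$ calls of length at most $Q$, when $\log(nrQ)\lesssim d\le nr$. The theorem also covers shifts of size $\eta$ when $\eta^2d\gtrsim\log(nrQ)$.
- **Matching upper bounds with one call** (Theorem 2 and Corollary 3). They match up to constants for arbitrary shifts at every batch size, and for shifts of size $\eta$ in high dimension.
- **An online guarantee with no residual term** (Theorem 4). It holds for every such base learner when $n\ge2$ and past batches may be replayed.

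**Notes on key technical novelties.**

**a) Memorization can meet the guarantee.** Suppose that each batch comes from its own region. The meta-algorithm then owns only $n$ points per region. A long sequence with this property can be i.i.d. only if its distribution has about $nr$ atoms. On such a distribution, memorizing $N$ noise-free examples gains about $N/(nr)$ in accuracy. A learner can use this gain to meet its guarantee while withholding a classifier of advantage $\varepsilon$. Forcing that classifier out requires $d/\varepsilon^2\lesssim N\lesssim\varepsilon nr$, which gives the cube root.

**b) Arbitrary calls.** A meta-algorithm can cancel the apparent gain from memorization, for instance by giving repeated points contradictory labels. So the hard learner cannot simply validate its memorizer. We use tests that rarely fire on *any* sequence available to the meta-algorithm. On i.i.d. data, their silence implies that the memorizer is good enough.

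**c) Diluted bootstrap.** For shifts of size $\eta$, we repeat examples as often as a bootstrap from $nr/\eta$ points would. We show that the result is close in law to an exact bootstrap from a fictitious population of that size.

## 2 Related Work

For a class of VC dimension $d$ and drift $\Delta$ per example, the optimal agnostic error is of order $(d\Delta)^{1/3}$ (Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) extend the upper bounds to discrepancies, Mazzetto and Upfal (2023) adapt to unknown drift, and Brock and Nagler (2026) refine the drift term. These results concern empirical risk minimization (ERM) or learners with regret guarantees. Their cube root comes from a moving target. Ours appears when the window's mean equals the target exactly.

Earlier black-box reductions assume more than an i.i.d. guarantee. Daniely et al. (2015) start from adversarial regret bounds. Wei and Luo (2021) require the base algorithm to tolerate small drift.

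The closest work in spirit is that of Garg et al. (2023). They test properties of the mean of non-identical distributions and separate one sample per source from two. Blanc and Valiant (2025) use subsampling to transfer guarantees between contamination models. We know of no earlier lower bound for black-box learning from non-identical batches with unrestricted replay.

Our upper bounds rely on Diaconis and Freedman (1980) and on Han and Niles-Weed (2024). Resampling fewer points than are available is classical (Bickel et al., 1997), and the thinning in Algorithm 1 is folklore. The exponent $n/(n+1)$ is that of the generalized birthday problem (Klamkin and Newman, 1967). The hard learner uses the standard online-to-batch conversion (Cesa-Bianchi et al., 2004).

*Our lower bound concerns what can be guaranteed for every base learner. It makes no claim about a particular neural network, and we report no experiments.*

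## 3 Problem Setting

Labels lie in $\{\pm1\}$. A classifier is a map $f:\mathcal X\to[-1,1]$, read as the mean of a randomized prediction, so that $\mathrm{Acc}_P(f)=(1+\mathbb E_P[yf(x)])/2$. For a comparator class $\mathcal H$, the instantaneous regret is
$$\mathrm{Err}(t)=\sup_{h\in\mathcal H}\mathrm{Acc}_{\mathcal D_t}(h)-\mathrm{Acc}_{\mathcal D_t}(h_t).$$
We write $\mathrm{TV}$ for total variation distance, normalized to lie in $[0,1]$, and $C$ for absolute constants.

**Base learners.** Let $d\ge1$. A *$d$-learner* for $\mathcal H$ is a possibly randomized map $A$ from sequences of examples to classifiers such that, for every distribution $P$ and every $N\ge1$,
$$\mathbb E_{S\sim P^N}\Big[\Big(\sup_{h\in\mathcal H}\mathrm{Acc}_P(h)-\mathrm{Acc}_P(A(S))\Big)_+\Big]\le\sqrt{d/N}.$$
The output need not lie in $\mathcal H$. An instance of an online learner fits this definition, with $S$ its history of updates.

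**Meta-algorithms.** A meta-algorithm with *budget* $Q$ knows the domain and all numerical parameters, but neither $\mathcal H$ nor $A$. It makes at most $Q$ adaptive calls. In each call it submits any sequence of at most $Q$ examples, real or invented, and receives the whole classifier that $A$ returns. Its memory, running time and output rule are unrestricted. As in Framework 1, it fixes its classifier before seeing the test covariates. AWE is of this form for a polynomial budget.

**Pooling.** A window consists of batches from $\mathcal D_1,\dots,\mathcal D_r$. Its *oscillation* is $\max_{i,j}\mathrm{TV}(\mathcal D_i,\mathcal D_j)$. In the pooling problem, the next distribution is the mean, $\mathcal D_{r+1}=\bar{\mathcal D}=\frac1r\sum_j\mathcal D_j$. Throughout, $\rho=d/(nr)$. If $\mathcal H$ is known and has VC dimension at most $d$, ERM on the window has $\mathbb E\,\mathrm{Err}(r+1)=O(\sqrt\rho)$ by symmetrization, whatever the oscillation.

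## 4 Algorithms

### 4.1 Two ways to pool a window

> **Algorithm 1 (Thinning).**
> 1. Let $N=\max\{1,\lfloor (n+1)r^{n/(n+1)}/6\rfloor\}$.
> 2. Draw $N$ independent uniform indices from $[r]$. Redraw the whole list until no index occurs more than $n$ times.
> 3. Replace each index by the next unused example of that batch, and call $A$.

> **Algorithm 2 (Diluted bootstrap).** Input: $m=nr$ examples and $\eta\in(0,1]$.
> 1. Let $R=\lfloor m/\eta\rfloor$ if $\eta\le1/8$, and $R=m$ otherwise. Let $k=\min\{m,\lceil d^{1/3}(m/\eta)^{2/3}\rceil\}$.
> 2. Draw $I_1,\dots,I_k$ independently and uniformly from $[R]$.
> 3. Assign an example to each distinct value, uniformly without replacement from the window.
> 4. Call $A$ on the examples assigned to $I_1,\dots,I_k$, in this order.

The repetitions in Algorithm 2 are deliberate. Suppose that each of the $m$ examples has a private atom of mass $\eta$. An i.i.d. sample of size $m$ from the mean repeats about $\eta^2m$ of these atoms, while a shuffled window repeats none.

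### 4.2 The hard learner

Put $d_0=d/1024$ and
$$\varepsilon=\min\Big\{\Big(\frac{\eta d_0}{nr}\Big)^{1/3},\ \Big(\frac{\eta d_0}{n\,r^{n/(n+1)}}\Big)^{1/2}\Big\}.\tag{1}$$
An instance consists of disjoint *cells* $\Omega_0,\dots,\Omega_r$ in a finite set $\mathcal X$, and two functions $\ell,h^*:\mathcal X\to\{\pm1\}$. The class is $\mathcal H=\{h^*\}$. Under $\mathcal D_j$ the covariate has law $(1-\eta)\mathrm{Unif}(\Omega_0)+\eta\,\mathrm{Unif}(\Omega_j)$, and its label is $\ell(x)$.

Let $\Pi$ be the union of all the cells, and let $M$ be the indicator of the private cells $\Omega_1\cup\dots\cup\Omega_r$. Set $\pi=\varepsilon\,\ell\,\mathbf 1_\Pi$. Let $\mu$ be the law of a random $h:\mathcal X\to\{\pm1\}$ with independent values and $\mathbb E\,h(x)=\pi(x)$.

> **Algorithm 3 (Hard learner).** Input: $N$ examples. If $N\le3$, return $0$. Otherwise let $S_1,\dots,S_4$ be the first four blocks of $b=\lfloor N/4\rfloor$ examples.
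> 1. Write $S_1=(x_i,y_i)_{i\le b}$. With $\theta=\sqrt{d_0/b}$ and $W_i(h)=\exp(\theta\sum_{j\le i}y_jh(x_j))$, set
> $$u_i(x)=\frac{\mathbb E_\mu[h(x)W_{i-1}(h)]}{\mathbb E_\mu W_{i-1}(h)},\qquad u=\frac1b\sum_{i=1}^bu_i,\qquad \Lambda=\frac{W_b(h^*)}{\mathbb E_\mu W_b(h)}.$$
> 2. If $x\in\Pi$ occurs in $S_2$, let $v(x)$ be its first label there. Otherwise let $v(x)=0$.
> 3. Let $g(x)=u(x)$ if $x$ occurs in $S_1$, and $g(x)=v(x)$ otherwise.
> 4. Let $w=u-g$. Let $\gamma(x)$ be $w(x)$ times the sum of the labels of $x$ in $S_3$.
> 5. Return $h^*$ if one of the following tests fires, and return $g$ otherwise.
>    - *Evidence:* $\Lambda>e^{d_0}$.
>    - *Imbalance:* $\sum_x\gamma(x)(\eta-M(x))>\eta\sqrt{d_0}\,\|\gamma\|_2$.
>    - *Overflow:* $S_4$ contains more than $n$ distinct points of some private cell.

Since $\mu$ is a product measure, $u(x)$ depends on the instance only through $\pi(x)$, and it equals $\pi(x)$ if $x$ is absent from $S_1$. Hence **$g$ and $\gamma$ vanish outside the submitted points, and they depend on the instance only through $\pi$ at those points.**

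Each test has one job. Without evidence, $u$ competes with $h^*$. Without overflow, memorization compensates for hiding $\pi$ on the private cells. Without imbalance, this compensation extends to all of $\Pi$.

## 5 Theory

All proofs are in Appendix B.

**Theorem 1 (lower bound).** *Let $n,r,Q\ge1$ and $\eta\in(0,1]$ satisfy*
$$1024\,\eta^{-2}\ln(100\,nrQ)\le d\le nr.$$
*There is a finite domain on which the following holds. For every meta-algorithm with budget $Q$, there are a class $\mathcal H$, a deterministic $d$-learner for $\mathcal H$, and a pooling problem of oscillation at most $\eta$ such that*
$$\mathbb E\,\mathrm{Err}(r+1)\ge\frac1{128}\min\Big\{(\eta\rho)^{1/3},\ \big(\eta\rho\,r^{1/(n+1)}\big)^{1/2}\Big\}.$$
*All rounds share one noise-free labelling function.*

**Theorem 2 (upper bounds).** *For every $d$-learner and every pooling problem:*

*(a) Algorithm 1 has $\mathbb E\,\mathrm{Err}(r+1)\le7\rho^{1/2}r^{1/(2n+2)}$.*

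*(b) If $\mathcal D_1,\dots,\mathcal D_r$ are all within total variation $\eta$ of some distribution, Algorithm 2 has $\mathbb E\,\mathrm{Err}(r+1)\le C(\rho^{1/2}+(\eta\rho)^{1/3})$.*

Let $\mathcal R^*$ be the minimax expected regret of budget-$Q$ meta-algorithms for pooling problems of oscillation at most $\eta$, on the worst finite domain.

**Corollary 3 (exact rates).** *Assume the conditions of Theorem 1 and $Q\ge nr$.*

*(i) If $\eta=1$, then $\mathcal R^*=\Theta(\min\{\rho^{1/3},\rho^{1/2}r^{1/(2n+2)}\})$.*

*(ii) If $r^{1/(n+1)}\ge(\eta\rho)^{-1/3}$, then $\mathcal R^*=\Theta(\rho^{1/2}+(\eta\rho)^{1/3})$.*

**Remark (batch size).** In part (i), the cube root is the smaller term exactly when $d\ge n\,r^{(n-2)/(n+1)}$, which always holds for $n\le2$. In that regime, excess error $\varepsilon$ takes order $d/\varepsilon^3$ examples instead of $d/\varepsilon^2$. As $\rho\to0$, pooling costs only a constant factor if and only if $n=\Omega(\log r)$.

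**Remark (the class).** The hard class is a singleton for simplicity. To make the learner minimax optimal up to a constant, adjoin $\lceil d_0\rceil$ points to the domain and let $\mathcal H$ contain all extensions of $h^*$. Predict the majority label on each new point. For the remaining points, run Algorithm 3 after replacing the labels of the new points by random signs. The class now has VC dimension $\Theta(d)$, and only constants change.

Next we return to arbitrary sequences. Let $V_t(r)=\max_{t-r\le s<t}\mathrm{TV}(\mathcal D_s,\mathcal D_t)$ and $d'=d+\ln(nT)$.

**Theorem 4 (online guarantee).** *Let $n\ge2$. There is a meta-algorithm that knows $d$ and $T$, stores past batches, keeps at most $1+\log_2T$ models, and submits at most $nT(1+\log_2T)$ examples in total. For every $d$-learner, every sequence of distributions and every $t\ge2$, it satisfies*
$$\mathbb E\,\mathrm{Err}(t)\le C\min_{1\le r<t}\Big\{\sqrt{\frac{d'}{nr}}+V_t(r)\Big\}.$$
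*Hence, for every partition of time into bins of lengths $T_i$ and oscillations $\eta_i$,*
$$\sum_{t=1}^T\mathbb E\,\mathrm{Err}(t)\le C\sum_i\Big(1+\sqrt{d'T_i/n}+T_i\eta_i\Big).$$

**Remark (how far the AWE bound can be improved).** The last display has the form of the dynamic regret theorem of Baby et al. (2025), with the residual term removed. Their drift term is a largest deviation within a bin. For ERM, a window's largest deviation can be replaced by the distance from its mean to the current distribution. Theorem 1 rules this out for black-box methods with small batches: that distance is zero in the hard instance, yet the error can exceed $\sqrt{d'/(nr)}$ by a polynomial factor. No choice of instance pool, validation rule or ensemble within the budget avoids this.

## 6 Conclusion and Future Work

For a black-box learner, shifted batches are worth less than an i.i.d. sample from their mean. We determined the loss up to constants for arbitrary shifts when $d$ is at least logarithmic in the budget, and for bounded shifts in high dimension. The remaining cases of bounded shifts are open, as is the effect of allowing calls at prediction time.

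## Appendix A: Limitations and Further Discussion

The hard learner is artificial, and its ability to memorize is essential. If all outputs of a $d$-learner lie in a class of VC dimension $O(d)$, the ordinary bootstrap attains $O(\sqrt\rho)$ by uniform convergence.

Theorem 1 does not cover exponentially large budgets, values of $\eta^2d$ below its logarithmic threshold, or calls made after the test covariates are seen. Under its conditions but outside the two cases of Corollary 3, our bounds can differ by a factor $O(\eta^{-1/2})$.

Theorem 4 concerns a method that retrains on stored data. It is not a guarantee for AWE itself.

## Appendix B: Omitted Technical Details

### B.1 Algorithm 3 is a $d$-learner

**Lemma 5 (overflow).** *Fix a distribution on $\mathcal X$. Let $\tau$ be the mass left in the private cells after the $2n+1$ heaviest points of each are removed. Then*
$$\tau\cdot\Pr(b\text{ i.i.d. draws do not overflow})\le12\,n\,r^{n/(n+1)}/b.$$

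*Proof.* Assume $\tau>0$, and let $\tau_j$ be the contribution of $\Omega_j$. Deal the points of $\Omega_j$ cyclically into $2n+2$ groups, in order of decreasing mass. The last group is the lightest, and its mass is at least $\tau_j/(2n+2)$.

Let the draws arrive at the times of a rate-one Poisson process. Consider a period of length $t_0=(2n+2)r^{n/(n+1)}/\tau$, and put $\lambda_j=\min\{1,r^{n/(n+1)}\tau_j/\tau\}$. During the period, the groups are hit independently. Each group of $\Omega_j$ is hit with probability at least $1-e^{-\lambda_j}\ge\lambda_j/2$.

View an event of probability $\lambda_j/2$ as a fair coin followed by a coin of success probability $\lambda_j$. At least $n+1$ of $2n+2$ fair coins succeed with probability at least $1/2$. So $\Omega_j$ overflows with probability at least $\lambda_j^{n+1}/2$, independently across cells.

We have $\sum_j\lambda_j^{n+1}\ge1$. This is clear if some $\lambda_j=1$. Otherwise $\sum_j\lambda_j=r^{n/(n+1)}$, and Jensen's inequality gives the claim. Each period therefore contains an overflow with probability at least $1-e^{-1/2}>1/3$.

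The expected number of draws until overflow equals the expected time until overflow, which is at most $3t_0$. Markov's inequality and $6(n+1)\le12n$ finish the proof. ∎

**Lemma 6.** *Under the conditions of Theorem 1, Algorithm 3 is a $d$-learner for $\{h^*\}$ on every instance.*

*Proof.* The case $N\le3$ is trivial. Fix $P$, and write
$$\langle f\rangle=\mathbb E_P[yf(x)],\qquad p_x=P(x),\qquad \beta_x=\mathbb E_P[y\mid x],\qquad q_x=1-(1-p_x)^b.$$
Sums below omit points with $p_x=0$. Let $\mathcal E$ be the event that no test fires. The excess error is zero outside $\mathcal E$, so twice its positive part is at most
$$\mathbf 1_{\mathcal E}\langle h^*-u\rangle_++\mathbf 1_{\mathcal E}\langle w\rangle_+.\tag{2}$$
The conditions give $\varepsilon<1$, $d_0\ge1$ and $1/\eta\le\sqrt{d_0}$.

**Step 1: the first term.** Hoeffding's lemma, applied to each ratio $\mathbb E_\mu W_i/\mathbb E_\mu W_{i-1}$, gives
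$$\ln\mathbb E_\mu W_b\le\theta\sum_iy_iu_i(x_i)+b\theta^2/2.$$
On $\mathcal E$ we therefore have
$$\sum_iy_i\big(h^*(x_i)-u_i(x_i)\big)\le\frac{\ln\Lambda}\theta+\frac{b\theta}2\le\frac32\sqrt{bd_0}.$$
The left side differs from $b\langle h^*-u\rangle$ by a martingale with second moment at most $4b$. So the first term of (2) has expectation at most $3.5\sqrt{d_0/b}$.

**Step 2: the gain from memorization.** The function $w$ equals $\varepsilon\ell-v$ on the points of $\Pi$ absent from $S_1$, and it vanishes elsewhere. Fix $B\subseteq\Pi$, and let $B'$ be the set of its points absent from $S_1$. Since $\mathbb E\,v(x)=\beta_xq_x$ for $x\in\Pi$,
$$\mathbb E[\langle w\mathbf 1_B\rangle\mid S_1]\le\sum_{x\in B'}p_x\big(\varepsilon|\beta_x|-q_x\beta_x^2\big)\le G_B:=\sum_{x\in B'}p_x\min\Big\{\varepsilon,\frac{\varepsilon^2}{4q_x}\Big\}.$$

Let $\xi_B=\langle w\mathbf 1_B\rangle-\mathbb E[\langle w\mathbf 1_B\rangle\mid S_1]$. Replacing an example of $S_2$ at $x$ by one at $x'$ changes $\langle w\mathbf 1_B\rangle$ by at most $2p_x\mathbf 1_{B'}(x)+2p_{x'}\mathbf 1_{B'}(x')$. The Efron–Stein inequality gives $\mathbb E[\xi_B^2\mid S_1]\le8b\sum_{x\in B'}p_x^3$. Hence
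$$\langle w\mathbf 1_B\rangle\le G_B+|\xi_B|,\qquad \mathbb E\,\xi_B^2\le8b\sum_xp_x^3e^{-bp_x}\le\frac5b.\tag{3}$$

If $b\le d_0/\varepsilon^2$, take $B=\Pi$ and use $G_\Pi\le\varepsilon$. This gives $\mathbb E\langle w\rangle_+\le4\sqrt{d_0/b}$. From now on assume $b>d_0/\varepsilon^2$.

**Step 3: the private cells.** Let $B=\Omega_1\cup\dots\cup\Omega_r$. Since $(1-p_x)^b/q_x\le1/(bp_x)$,
$$\mathbb E\,G_B\le\sum_{x\in B}\min\Big\{\varepsilon p_x,\frac{\varepsilon^2}{4b}\Big\}\le\varepsilon\tau+\frac{nr\varepsilon^2}b.$$
The overflow test depends only on $S_4$, and $G_B\ge0$ depends only on $S_1$. Lemma 5 and (1) now give
$$\frac1\eta\,\mathbb E[\mathbf 1_{\mathcal E}G_B]\le\frac{12nr^{n/(n+1)}\varepsilon+nr\varepsilon^2}{\eta b}\le\frac{13d_0}{\varepsilon b}\le13\sqrt{d_0/b}.\tag{4}$$

**Step 4: extension to $\Pi$.** Given $S_1$ and $S_2$, the quantity $b^{-1}\sum_x\gamma(x)(\eta-M(x))$ is an average of $b$ i.i.d. variables bounded by $2$. Their mean is $\eta\langle w\rangle-\langle wM\rangle$. The deviation $\zeta$ of the average from this mean satisfies $\mathbb E|\zeta|\le2/\sqrt b$. On $\mathcal E$ the imbalance test does not fire, so
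$$\langle w\rangle\le\frac{\langle wM\rangle+|\zeta|}\eta+\frac{\sqrt{d_0}\,\|\gamma\|_2}b.\tag{5}$$
As $|w|\le2$ and $w$ vanishes on the points of $S_1$,
$$\mathbb E\|\gamma\|_2^2\le4\sum_xe^{-bp_x}(bp_x+b^2p_x^2)\le4b.$$
Substituting (3) and (4) into (5), and using $1/\eta\le\sqrt{d_0}$, we get
$$\mathbb E[\mathbf 1_{\mathcal E}\langle w\rangle_+]\le(13+\sqrt5+2+2)\sqrt{d_0/b}\le20\sqrt{d_0/b}.$$

In both cases, (2) bounds the expected positive excess by $12\sqrt{d_0/b}$. Since $b\ge N/7$, this is at most $32\sqrt{d_0/N}=\sqrt{d/N}$. ∎

### B.2 Proof of Theorem 1

**A random instance.** Let $\mathcal X=[L]$, and choose a uniformly random injection $\iota:\{0,\dots,r\}\times[K]\to\mathcal X$. Put $\Omega_j=\iota(\{j\}\times[K])$. Draw $\ell$ uniformly, and then draw $h^*\sim\mu$. The oscillation is at most $\eta$, and Lemma 6 applies to every outcome. We first take $K$ large, and then $L$.

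Generate a covariate of round $j$ as $\iota(jF,\kappa)$, where $F\sim\mathrm{Bernoulli}(\eta)$ and $\kappa$ is uniform in $[K]$. Generate a test covariate $X^*$ in the same way, with $j$ uniform in $[r]$. Let $\mathcal G$ be the event that all $nr+1$ indices $\kappa$ are distinct. Choose $K$ so that $\Pr(\mathcal G^c)\le\varepsilon/100$.

Let $O$ be the set of training covariates. Conditionally on $\mathcal G$ and on the training data:

1. The values $M(x)$, $x\in O$, are independent $\mathrm{Bernoulli}(\eta)$ variables.
2. The set $\Pi\setminus O$ is a uniformly random subset of $\mathcal X\setminus O$ of its size.
3. The label $\ell(X^*)$ is a uniform sign, independent of $X^*$.

These hold because, for any values of the flags $F$, the covariates form a uniformly random tuple of distinct points with independent uniform labels.

**A simulated run.** Run the meta-algorithm with the same data and coins, but answer each call by the default output $g$ computed as if $\Pi$ were $O$. Calls of length at most three are answered by $0$. This run, including its output $\hat h_0$, is a function of the training data and the coins alone. Conditionally on $\mathcal G$, we bound three bad events for its calls.

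- *A submitted point lies in $\Pi\setminus O$.* By fact 2, this has probability at most $Q^2(r+1)K/(L-nr)$. Choose $L$ to make it at most $\varepsilon/100$.
- *Some call has $\Lambda>e^{d_0}$, with $\Lambda$ computed from the true instance.* Condition on everything except $h^*$. The calls are then fixed and $h^*\sim\mu$, so each has $\mathbb E\Lambda=1$. The probability is at most $Qe^{-d_0}$.
- *Some call fires the imbalance test, with the simulated $\gamma$ and the true $M$.* The simulated $\gamma$ is supported on $O$ and is determined by the data and the coins. By fact 1 and Hoeffding's inequality, the probability is at most $Qe^{-2\eta^2d_0}$.

The conditions of the theorem give $\eta^2d_0\ge\ln(100nrQ)$. In particular $\eta d_0\ge1$, so $\varepsilon\ge1/(nr)$. Each of the last two probabilities is therefore at most $\varepsilon/100$.

**Comparison with the real run.** Suppose that no bad event occurs. Every submitted point of $\Pi$ lies in $O$, so the simulated $g$ and $\gamma$ equal the true ones, by the observation after Algorithm 3. No call overflows, because $O$ contains at most $n$ points of each private cell. The other two tests do not fire either. By induction on the calls, the two runs coincide, and $h_{r+1}=\hat h_0$.

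Fact 3 gives $\mathbb E[\ell(X^*)\hat h_0(X^*)\mid\mathcal G]=0$, while $\mathbb E[\ell(X^*)h^*(X^*)]=\varepsilon$. Averaging over the instance,
$$\mathbb E\,\mathrm{Err}(r+1)=\tfrac12\,\mathbb E\big[\ell(X^*)(h^*-h_{r+1})(X^*)\big]\ge\frac12\Big(\varepsilon-\frac{\varepsilon}{100}-2\cdot\frac{3\varepsilon}{100}\Big)\ge\frac\varepsilon4.$$
Some fixed instance attains this average. By (1), $\varepsilon$ is at least $1/32$ of the minimum in the theorem. ∎

### B.3 Proof of Theorem 2

**Part (a).** Draw $N$ independent uniform indices, and draw a fresh example from the distribution of each. This gives an i.i.d. sample from $\bar{\mathcal D}$. Some index occurs more than $n$ times with probability at most
$$r\binom N{n+1}r^{-(n+1)}\le r\Big(\frac{eN}{(n+1)r}\Big)^{n+1}\le\frac12,$$
where for $N\le n$ the probability is simply zero. Algorithm 1 submits this sample conditioned on the complementary event. Conditioning at most doubles the expected positive excess. Since $N\ge nr^{n/(n+1)}/12$, the regret is at most $2\sqrt{d/N}\le7\rho^{1/2}r^{1/(2n+2)}$.

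**Part (b).** We use two published results.

*Diaconis and Freedman (1980, Theorem 4).* For an urn of $R$ balls in two colours, the colour sequences of $k$ draws with and without replacement are within total variation $2k/R$.

*Han and Niles-Weed (2024, Theorem 1.2).* Take one independent draw from each of the distributions $U_1,\dots,U_s$, and shuffle the draws uniformly. The $\chi^2$ divergence of the result from $\bar U^{\otimes s}$, where $\bar U$ is the mean, is at most $10\sum_{a=2}^s\mathsf c^a$. Here $\mathsf c$ is the supremum over probability vectors $\lambda$ of $\sum_i\lambda_i\chi^2(U_i\,\|\,\sum_j\lambda_jU_j)$.

We need the following refinement, which underlies their Theorem 1.5. For the first $j$ shuffled draws, the divergence from $\bar U^{\otimes j}$ is at most $(j/s)^2$ times the full divergence.

To see this, put $f_i=dU_i/d\bar U-1$, and let $\sigma$ be a uniform permutation. The density $\mathbb E_\sigma\prod_{l\le j}(1+f_{\sigma(l)}(z_l))$ expands into orthogonal terms indexed by the subsets of $[j]$. A term of size $a$ has a squared norm $t_a$ that does not depend on $j$, and $t_1=0$ because $\sum_if_i=0$. The divergence is thus $\sum_{a\ge2}\binom jat_a$. Finally, $\binom ja\le(j/s)^2\binom sa$ for $a\ge2$.

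**Step 1: a fictitious population.** Let $P_1,\dots,P_m$ be the laws of the examples. Their mean is $\bar{\mathcal D}$, and each is within $\eta$ of some $P$. Put $\alpha=m/R$. If $R=m$, take the window itself as the population and go to Step 3.

Otherwise $\eta\le\alpha\le2\eta\le1/4$. The measure $\min(P_i,P)$ has mass at least $1-\alpha$. Scaling it down to mass $1-\alpha$ gives
$$P_i=(1-\alpha)U_i+\alpha U_i',\qquad U_i\le P/(1-\alpha),$$
for probability measures $U_i$ and $U_i'$. Bounding one factor of each squared density by the largest density shows that
$$\mathsf c\le\int\max_i dU_i-1\le\frac\alpha{1-\alpha}=:c\le\frac13.$$
The same bound holds for every sublist of the $U_i$.

The population consists of $R$ independent points: one from each $U_i'$, and $R-m$ from $\bar U$. The mean of their laws is $\bar{\mathcal D}$.

**Step 2: comparison.** We claim that $k$ draws without replacement from the window, and $k$ such draws from the population, are within total variation $6k/R$. For $m=1$ the two laws coincide, so let $m\ge2$.

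In the window sample, flag each draw independently with probability $\alpha$. A flagged draw with source $i$ comes from $U_i'$, and an unflagged one comes from $U_i$. Condition on the flags, of which $J$ are set, and on the sources of the flagged draws. We make three replacements.

1. Replace the $k-J$ unflagged draws by i.i.d. draws from $\bar U_*$, the mean of the $m-J$ remaining $U_i$. Since $(k-J)/(m-J)\le k/m$, the refinement bounds the cost in total variation by $\frac12\sqrt{15}\,ck/m\le2ck/m$.

2. Replace $\bar U_*$ by $\bar U$. The variance formula for sampling without replacement gives
$$\mathbb E[\chi^2(\bar U_*\|\bar U)\mid J]\le\frac{cJ}{(m-J)(m-1)}.$$
Since $\mathbb EJ=\alpha k$, the expected KL divergence between the two products is at most $2c\alpha k^2/m^2$. By Pinsker's and Jensen's inequalities, the cost is at most $\sqrt{c\alpha}\,k/m$.

3. Draw the flags without replacement from an urn of $R$ balls, of which $m$ are flagged. This costs at most $2k/R$.

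The first two replacements are vacuous if $J=k$. After all three, we have exactly the law of a sample from the population. Since $c\le4\alpha/3$ and $\alpha/m=1/R$, the total cost is at most $6k/R$.

The sequence submitted by Algorithm 2 is a function of such a sample and of the independent pattern of equalities among $I_1,\dots,I_k$. Up to total variation $6k/R$, it is therefore distributed as $Z_{I_1},\dots,Z_{I_k}$, where $Z_1,\dots,Z_R$ is the population.

**Step 3: the exact bootstrap.** Given the population, $Z_{I_1},\dots,Z_{I_k}$ are i.i.d. from its empirical distribution $\hat P$. For the output $f$ and any $h\in\mathcal H$, the learner's guarantee gives
$$\mathbb E\,\mathrm{Acc}_{\hat P}(f)\ge\mathbb E\,\mathrm{Acc}_{\hat P}(h)-\sqrt{d/k}=\mathrm{Acc}_{\bar{\mathcal D}}(h)-\sqrt{d/k}.$$
Given the indices, all but at most $k$ population points are independent of $f$. Hence
$$\mathbb E\,\mathrm{Acc}_{\hat P}(f)\le\mathbb E\,\mathrm{Acc}_{\bar{\mathcal D}}(f)+k/R.$$
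Together with Step 2, the regret is at most $\sqrt{d/k}+7k/R$. We always have $1/R\le8\eta/m$. Our choice of $k$ gives $\sqrt{d/k}\le\rho^{1/2}+(\eta\rho)^{1/3}$ and $\eta k/m\le2(\eta\rho)^{1/3}$. ∎

### B.4 Proof of Corollary 3

Theorem 2 gives the upper bounds, using one call of length at most $nr$. Theorem 1 gives the lower bound in (i) and the term $(\eta\rho)^{1/3}$ in (ii).

For the term $\rho^{1/2}$, take i.i.d. data and the class of all functions on $\lfloor d/2\rfloor$ points. ERM is a $d$-learner for this class, since its expected excess is at most $\sqrt{2\ln|\mathcal H|/N}$. Any meta-algorithm can simulate this learner, so the classical $\Omega(\sqrt{d/(nr)})$ lower bound for agnostic learning applies (Devroye et al., 1996, Chapter 14). ∎

### B.5 Proof of Theorem 4

**The algorithm.** The design follows the multi-resolution pool and hold-out validation of Baby et al. (2025). Each batch supplies $n'=\lfloor n/2\rfloor$ training examples and $n'$ separate hold-out examples. Put $a(r)=\sqrt{d'/(n'r)}$.

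For each power of two $r\le T$, divide time into consecutive blocks of length $r$. When a block ends, run Algorithm 2 on its training examples with $\eta=\min\{1,a(r)\}$. Keep only the latest model for each $r$. This gives the stated resource bounds.

At round $t$, consider a stored model $f$ and a power of two $s<t$. Form the interval of radius $2a(s)$ around the hold-out accuracy of $f$ on the last $s$ rounds. Intersect these intervals for $s=1,2,4,\dots$ for as long as the intersection stays nonempty, and take a point of it as the score of $f$. This is the rule of Goldenshluger and Nemirovski (1997). Predict with the model of highest score.

**A good model exists.** Let $\omega(s)$ be the largest distance from $\mathcal D_{t-1}$ to a distribution of the last $s$ rounds, or of all past rounds if there are fewer. Let $r_*<t$ be the largest power of two with $\omega(2r_*-1)\le a(r_*)$. It exists because $\omega(1)=0$.

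The latest block of length $r_*$ lies within the last $2r_*-1$ rounds. By Theorem 2(b), its model has expected excess $O(a(r_*))$ on the mean of the block. The same then holds on $\mathcal D_{t-1}$.

**Selection.** The models are independent of the hold-out data. By Hoeffding's inequality, all the hold-out accuracies are within $a(s)$ of their conditional means, except with probability
$$2(1+\log_2T)^2e^{-2d'}=O(a(r_*)).$$
On this event, $\mathrm{Acc}_{\mathcal D_{t-1}}(f)$ lies in every interval with $s\le r_*$, because $\omega(s)\le a(s)$ for those $s$. Every score is then within $4a(r_*)$ of that accuracy. Therefore
$$\mathbb E\,\mathrm{Err}(t)\le Ca(r_*)+2\,\mathrm{TV}(\mathcal D_{t-1},\mathcal D_t).$$

Fix $r<t$. The last term is at most $2V_t(r)$. If $r<4r_*$, then $a(r_*)\le2a(r)$. Otherwise the maximality of $r_*$ gives
$$2V_t(r)\ge\omega(4r_*-1)>a(2r_*)=a(r_*)/\sqrt2.$$
This proves the per-round bound.

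For the cumulative bound, charge $1$ to the first round of each bin. For each later round, use the window that starts at the beginning of its bin, and sum. ∎
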